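# Agnostically Learning Halfspaces by Relabeling a Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

The agnostic booster of Kalai and Kanade (2009) changes only labels, so it preserves both the distribution of the examples and the order in which they arrive. We ask whether that order can improve their halfspace theorem, which makes no queries and takes time $n^{\mathrm{poly}(1/\epsilon)}$. We give a weak learner for examples that arrive along a random walk. Once boosted, it reaches error $\mathrm{opt}+\epsilon$ under arbitrary label noise, still without queries. The running time is $\mathrm{poly}(n,1/\epsilon)$ for a Gaussian walk with step size $\epsilon^3$, and $\mathrm{poly}(n)\cdot(1/\epsilon)^{O(\log(1/\epsilon))}$ for the standard walk on the Boolean cube.

## 1 Introduction

A booster must show its weak learner a new problem in every round. Most do so by reweighting or discarding examples. The booster of Kalai and Kanade [1] only randomizes labels, so its weak learner may be tailored to a single distribution on inputs. They give two applications. Decision trees are agnostically learned in fully polynomial time, using membership queries. Halfspaces are agnostically learned without queries, in time $n^{O(1/\epsilon^4)}$.

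For independent examples, the second bound appears to have the right form. The exponent can be lowered to $\tilde O(1/\epsilon^2)$ [2, 3], but an exponent $1/\epsilon^{2-\Omega(1)}$ on the cube would give a $2^{n^{1-\Omega(1)}}$ algorithm for noisy parity [2]. Under the Gaussian distribution there are nearly matching statistical query and lattice-based lower bounds [4, 5].

Relabeling, however, preserves the joint law of the whole input sequence. The weak learner may therefore be tailored to a *process*. This suggests a question: **if we keep the distribution and make no queries, but the examples arrive in the order of a random walk, is the exponent $\mathrm{poly}(1/\epsilon)$ still needed?**

We show that it is not. A labeling correlated with a halfspace is correlated with some wave $e^{\mathrm i\theta\cdot x}$. We write $x$ as a random sum of small pieces, so that the wave has one factor per piece. We then sweep through the pieces, keeping only those features of the early pieces that could still help to predict the label. Testing a feature requires two examples that share all their late pieces. This looks like a job for membership queries, but the pieces exist only inside the algorithm. We choose them so that two such examples are distributed exactly like two points of the walk, and we sample the pieces after seeing the points.

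We make two contributions. The first is this reduction, which gives a fully polynomial algorithm in Gaussian space. The second is an analysis for *dependent* pieces. The cube requires it, because a random bit is not a nontrivial sum of independent variables.

**Related work.** Bshouty, Mossel, O'Donnell and Servedio [6] learned DNF from random walks, and we borrow their extraction of correlated pairs. Later work in this model treats agnostic learning of juntas [7] and thresholds of parities [8]. For agnostically learning halfspaces from a walk, we know of no published improvement on the bound for independent examples. Even with membership queries, the best published bound we know is $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\epsilon)}$ for the Gaussian distribution, due to Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [9]. Our Lemma 5 adapts their dimension reduction to the cube. Known fully polynomial algorithms for independent examples achieve the weaker guarantees $O(\mathrm{opt})+\epsilon$ [10] and, on the cube, $\mathrm{opt}^{\Omega(1)}+\epsilon$ [11].

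Sweeping with spectral pruning is an existing idea. It is a relative of the Kushilevitz–Mansour algorithm [12], and it underlies tensor-train decomposition [13] and matrix product state tomography [14]. Bakshi et al. [15] gave an agnostic analysis of the latter. These methods sweep over coordinates, using queries, an explicit tensor or quantum measurements. The normalization in our Lemma 2 comes from Barak, Raghavendra and Steurer [16].

### 1.1 Preliminaries

Let $\mu$ be uniform on $\{-1,1\}^n$ or standard Gaussian on $\mathbb R^n$. Labels $y\in\{-1,1\}$ satisfy $\mathbb E[y\mid x]=f(x)$, where $f$ is an arbitrary measurable function into $[-1,1]$. In particular, $f$ may be a deterministic adversarial labeling. We write $\mathrm{cor}(h,f)=\mathbb E_\mu[hf]$ and $\mathrm{cor}(\mathcal C,f)=\sup_{c\in\mathcal C}\mathrm{cor}(c,f)$. A classifier has error $(1-\mathrm{cor}(h,f))/2$, and $\mathrm{opt}$ is the infimum of the errors in $\mathcal C$. Throughout, $\epsilon\le1/2$.

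A *wave* is a function $\chi_\theta(x)=e^{\mathrm i\theta\cdot x}$. We use $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the $L_2$ norm of a random variable. Dot products are bilinear. We count arithmetic operations on reals, and treat Gaussian sampling and eigendecomposition as polynomial-time primitives.

The learner sees one *labeled walk* $(x^{(1)},y^{(1)}),(x^{(2)},y^{(2)}),\dots$, started from $\mu$, whose labels are independent given the points.

- In the **cube walk**, each step rerandomizes one uniformly chosen coordinate.
- In the **Gaussian walk** with known step size $\Delta$, each step maps $x$ to $\varrho x+\sqrt{1-\varrho^2}\,g$. Here $\varrho=1-\Delta$ and $g$ is a fresh standard Gaussian.

Discarding $\mathrm{poly}(n,\log(1/\delta))$ steps, times $1/\Delta$ in the Gaussian case, makes the walk independent of its past up to total variation $\delta$. We may therefore assume access to independent stationary segments, and in particular to independent examples.

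On the cube, the two ends of a segment of length $\mathrm{Poisson}(n\ln(1/r))$ form an *$r$-correlated pair* [6]. This means that the pairs $(x_i,x_i')$ are independent, with uniform marginals and correlation $r$. If the length drawn is zero, we use a one-step segment that happened not to move, so that the two labels are still drawn independently. For $r=0$ we use two independent examples.

We use the booster of [1] in the following form.

**Lemma 1.** *Let $0<\gamma\le\epsilon$. Suppose that $W$, given a labeled walk for any $f$ with $\mathrm{cor}(\mathcal C,f)>\epsilon$, outputs with probability $1-\delta$ a $[-1,1]$-valued $g$ with $\mathrm{cor}(g,f)\ge\gamma$. Then $O(1/\gamma^2)$ calls to $W$ and $\mathrm{poly}(1/\gamma,\log(1/\delta))$ further examples give a classifier of error at most $\mathrm{opt}+2\epsilon$, with probability $1-O(\delta/\gamma^2)$.*

*Proof.* Given a real-valued $H$, keep each label with probability $\min\{1,e^{-yH(x)}\}$ and otherwise replace it by a random sign. The result is a labeled walk for a new function $f_H$. Lemmas 1 and 3 of [1] give two facts:

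- Every classifier $c$ satisfies $\mathrm{cor}(c-\operatorname{sign}H,\,f_H)\ge\mathrm{cor}(c-\operatorname{sign}H,\,f)$.
- A nonnegative potential, equal to $1$ at $H=0$, falls by at least $a\,\mathrm{cor}(g,f_H)-a^2/2$ when $H$ becomes $H+ag$ with $|g|\le1$.

Suppose that $\operatorname{sign}H$ is more than $2\epsilon$ from optimal in correlation. By the first fact, either $W$'s output or $-\operatorname{sign}H$ has correlation at least $\gamma$ with $f_H$. Fresh examples identify one with correlation at least $\gamma/2$, and adding it with $a=\gamma/2$ lowers the potential by $\gamma^2/8$. So one of the first $O(1/\gamma^2)$ iterates has error at most $\mathrm{opt}+\epsilon$. We choose among the iterates on held-out examples. □

## 2 Formal weak learning procedure and main results

**Definition 1.** A *splitting* of $\mu$ is a joint law of a point $x\sim\mu$, *pieces* $s_1,\dots,s_T$ and *remainders* $m_1,\dots,m_T$, such that $m_j$ determines $s_{j+1},\dots,s_T$. The label $y$ depends on $x$ alone.

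A *$j$-twin* consists of two copies $(x,y,s_{\le j})$ and $(x',y',s'_{\le j})$, drawn independently given a common $m_j$.

The splitting is *$(N,\beta)$-loose* if for each $j$ there is a space of real $L_2$ functions of $s_{\le j}$, of dimension at most $N$, such that every $u(s_{\le j})$ orthogonal to it satisfies $\|\mathbb E[u\mid m_j]\|\le\beta\|u\|$.

If $s_{\le j}$ is independent of $m_j$ for all $j$, the splitting is $(1,0)$-loose.

The procedure is also given real feature vectors $\psi_t(s_t)$ of dimension at most $L$, with $\mathbb E|\psi_t|^4\le L$.

**Definition 2.** A product $\prod_t\phi_t(s_t)$ of complex functions of modulus one is *$\eta$-covered* if, for each $t$, some complex vector $b_t$ with $|b_t|\le L$ makes $p_t=b_t\cdot\psi_t$ satisfy
$$\|p_t-\phi_t\|\le\eta,\qquad \mathbb E\big[\,|p_t|^2\mid s_{<t}\big]\le1 .$$

---

**SWEEP**

Inputs: a splitting, features $\psi_t$, and $\tau\in(0,1)$. Set $\eta=\tau/(16T)$.

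1. Let $\Phi_0=1$.
2. For $j=1,\dots,T$:
   - (a) Let $\Psi=\Phi_{j-1}\otimes\psi_j$, of dimension $D$, and let $\Sigma=\mathbb E[\Psi\Psi^\top]$. By sampling, find $\hat\Sigma\succ0$ with $\Sigma\preceq\hat\Sigma\preceq\Sigma+I/(TL^2)$.
   - (b) Let $\Theta=\hat\Sigma^{-1/2}\Psi$ when this vector has length at most $\sqrt D/\eta$, and $\Theta=0$ otherwise.
   - (c) From $j$-twins, find a symmetric $\hat Q$ within $\eta^2$, in operator norm, of $Q=\mathbb E[yy'\,\Theta(s_{\le j})\Theta(s'_{\le j})^\top]$.
   - (d) Let the columns of $V$ be orthonormal eigenvectors of $\hat Q$ spanning its eigenspaces with eigenvalue above $2\eta^2$. Set $\Phi_j=V^\top\Theta$.
3. Estimate $\mathbb E[y\Phi_T]$ to within $\tau/40$, and normalize the estimate to a unit vector $\hat w$.
4. Define a randomized hypothesis: given $x$, sample the pieces conditionally on $x$, and clip $\frac{\tau}{10}\hat w\cdot\Phi_T$ to $[-1,1]$. Output its average over $O(\tau^{-4}\log(1/\delta))$ fixed random seeds.

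---

Figure 1: The weak learner. All estimates use fresh samples. It halts with output $0$ if $V$ is empty, if $V$ exceeds the bound of Lemma 2, or if the estimate in Step 3 vanishes.

**Theorem 1.** *Suppose that the splitting is $(N,\eta^2/2)$-loose, and that some $\eta$-covered product satisfies $|\mathbb E[y\prod_t\phi_t(s_t)]|\ge\tau$. Then with probability $1-\delta$, SWEEP outputs $g$ with $\mathrm{cor}(g,f)\ge\tau^2/200$. Training and evaluating $g$ take $\mathrm{poly}(N,L,T,1/\tau,\log(1/\delta))$ samples, feature evaluations and operations.*

Together with Lemma 1, this gives our two main results. In both, $\mathcal C$ is the class of all halfspaces $\operatorname{sign}(w\cdot x-w_0)$, and the algorithm makes no queries.

**Theorem 2.** *Fix $a>0$. Given a labeled Gaussian walk with step size $\Delta\le\epsilon^{2+a}$, one can find, with probability $1-\delta$, a classifier of error at most $\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(n,1/\Delta,\log(1/\delta))$.*

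**Theorem 3.** *Given a labeled cube walk, one can find, with probability $1-\delta$, a classifier of error at most $\mathrm{opt}+\epsilon$ in time*
$$\mathrm{poly}(n,\log(1/\delta))\cdot(1/\epsilon)^{O(\log(1/\epsilon))}.$$

The degree of the polynomial in Theorem 3 is an absolute constant, so the time is polynomial for all $\epsilon\ge2^{-\sqrt{\log n}}$. Both theorems extend to arbitrary functions of a fixed number of halfspaces (Section 4.3).

## 3 Analysis of the Weak Learner

We first show that few directions survive each round. We then show that the discarded directions carry little correlation. Both lemmas assume that all estimates are as accurate as Figure 1 requires. In that case $\mathbb E[\Theta\Theta^\top]\preceq I$, and hence
$$\mathbb E[\Phi_j\Phi_j^\top]\preceq I. \tag{1}$$
Since the two halves of a twin are independent given $m_j$, we also have
$$Q=\mathbb E\big[\,\mathbb E[y\Theta\mid m_j]\;\mathbb E[y\Theta\mid m_j]^\top\big]. \tag{2}$$

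**Lemma 2.** *If the splitting is $(N,\eta^2/2)$-loose, then every $\Phi_j$ has dimension $r\le16N^2/\eta^8$.*

*Proof.* Write $\Phi,\Phi'$ for the values of $\Phi_j$ on a twin. Let $Z=\Phi\Phi^\top/|\Phi|$, with $Z=0$ when $\Phi=0$. We measure matrices in Frobenius norm, so $\|Z\|^2=\mathbb E|\Phi|^2\le r$. Since $V^\top QV\succeq\eta^2I$, Cauchy–Schwarz gives
$$\eta^2r\le\mathbb E[yy'\,\Phi\cdot\Phi']\le\big(\mathbb E|\Phi||\Phi'|\big)^{1/2}\Big(\mathbb E\frac{(\Phi\cdot\Phi')^2}{|\Phi||\Phi'|}\Big)^{1/2}\le\sqrt r\;\big\|\mathbb E[Z\mid m_j]\big\|.$$
The labels have now disappeared.

Let $\xi_1,\xi_2,\dots$ be an orthonormal basis of the space in Definition 1, and put $A_k=\mathbb E[\xi_kZ]$. For a unit vector $w$, (1) gives
$$|w^\top A_kw|\le\mathbb E\big[|\xi_k|\,|w\cdot\Phi|\big]\le1 .$$
So the symmetric matrix $A_k$ has operator norm at most $1$. Its trace norm is at most $\mathbb E[|\xi_k||\Phi|]\le\sqrt r$. Its squared Frobenius norm is therefore at most $\sqrt r$.

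Split $Z$ into $\sum_k\xi_kA_k$ and an orthogonal part, and apply looseness to each entry of the latter. This gives
$$\|\mathbb E[Z\mid m_j]\|\le\sqrt N\,r^{1/4}+\tfrac12\eta^2\sqrt r .$$
Combining this with the first display yields $r^{1/4}\le2\sqrt N/\eta^2$. □

**Lemma 3.** *Under the hypotheses of Theorem 1, $|\mathbb E[y\Phi_T]|\ge\tau/4$.*

*Proof.* We follow the unknown product through the sweep. Let $w_0=1$, and in round $j$ define
$$\tilde w_j=\hat\Sigma^{1/2}(w_{j-1}\otimes b_j),\qquad w_j=V^\top\tilde w_j.$$
Put $u_j=w_j\cdot\Phi_j$ and $v_j=\prod_{t>j}\phi_t(s_t)$. By Step 2(a), Definition 2 and (1),
$$|\tilde w_j|^2\le\|u_{j-1}p_j\|^2+|w_{j-1}|^2/T\le(1+1/T)\,|w_{j-1}|^2 .$$
Hence $|w_j|$, $|\tilde w_j|$, $\|u_j\|$ and $\|u_{j-1}p_j\|$ are all at most $\sqrt e<2$.

We pass from $\mathbb E[yu_{j-1}v_{j-1}]=\mathbb E[yu_{j-1}\phi_jv_j]$ to $\mathbb E[yu_jv_j]$ in three steps.

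First, replace $\phi_j$ by $p_j$. By Cauchy–Schwarz this changes the expectation by at most $2\eta$.

Second, replace $u_{j-1}p_j=\tilde w_j\cdot\hat\Sigma^{-1/2}\Psi$ by $\tilde w_j\cdot\Theta$. By Markov's inequality the truncation occurs with probability at most $\eta^2$, so this costs at most $2\eta$.

Third, discard $w^\perp=\tilde w_j-VV^\top\tilde w_j$. The factor $v_j$ has modulus one and is determined by $m_j$. By (2), the cost is at most
$$\big\|\mathbb E[y\,w^\perp\!\cdot\Theta\mid m_j]\big\|=\big((w^\perp)^*Qw^\perp\big)^{1/2}\le2\sqrt3\,\eta .$$

The total change over all rounds is at most $8T\eta=\tau/2$. Thus $|w_T\cdot\mathbb E[y\Phi_T]|\ge\tau/2$, while $|w_T|\le2$. □

*Proof of Theorem 1.* By Lemma 2, $D$ is polynomially bounded in every round. By truncation, so are $|\Theta|$ and $|\Phi_j|$. Every quantity that we estimate therefore has polynomially bounded variance, and medians of means achieve the required accuracy and confidence. In Step 2(a), we estimate $\Sigma$ to within $1/(3TL^2)$ and add $2I/(3TL^2)$.

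Let $u=\hat w\cdot\Phi_T$. By (1) and Lemma 3, $\|u\|\le1$ and $\mathbb E[yu]\ge\tau/4-2\tau/40=\tau/5$. Clipping a number $z$ to $[-1,1]$ changes it by at most $z^2$. So the randomized hypothesis has correlation at least $\tau^2/50-\tau^2/100$. By Hoeffding's inequality, averaging over fixed seeds loses at most $\tau^2/200$. □

## 4 Applications

For each walk we need a wave correlated with $f$, a loose splitting whose twins the walk supplies, and features that cover the wave.

### 4.1 The Gaussian Walk

*Proof of Theorem 2.* Suppose that $c=\operatorname{sign}(w\cdot x-w_0)$, with $|w|=1$, satisfies $\mathrm{cor}(c,f)>\epsilon/2$.

*A wave.* Choose $B=O(\sqrt{\log(1/\epsilon)})$, with $B\ge1$, so that $\Pr[|w\cdot x|\ge B]\le\epsilon/16$. On $(-B,B)$, the function $\operatorname{sign}(z-w_0)$ agrees almost everywhere with a square wave of period $4B$.

The Fejér mean of order $K$ of this square wave takes values in $[-1,1]$. Its frequencies are at most $2K$, and the absolute values of its coefficients sum to $O(\log K)$. Its $L_1$ distance from the square wave over one period is $O(B\log K/K)$. The Gaussian density wrapped around the period is at most $1$.

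So for $K=\tilde O(1/\epsilon)$ we obtain a combination of waves within $\epsilon/4$ of $c$ in $L_1(\mu)$. One of these waves satisfies
$$|\mathbb E[f\chi_\theta]|\ge2\tau,\qquad |\theta|\le R,$$
where $\tau=\Omega(\epsilon/\log(1/\epsilon))$ and $R=\tilde O(1/\epsilon)$.

*The splitting.* Choose $T=O(\Delta^{-1}\log(1/\epsilon))$ with $R\varrho^{T/2}\le\tau$. Take independent
$$s_t\sim\mathcal N(0,\Delta\varrho^{t-1}I)\quad(1\le t\le T),\qquad s_\infty\sim\mathcal N(0,\varrho^TI).$$
Let $x$ be their sum, and let $m_j=(s_{j+1},\dots,s_T,s_\infty)$. Then $x\sim\mu$ and the splitting is $(1,0)$-loose. Since $\mathbb E|\theta\cdot s_\infty|\le\tau$, we have $|\mathbb E[y\prod_{t\le T}\chi_\theta(s_t)]|\ge\tau$.

The two points of a $j$-twin are jointly Gaussian with cross-covariance $\varrho^jI$. So are two points of the walk that are $j$ steps apart. To generate a twin, take two such points with their labels, and sample the pieces from their Gaussian conditional law.

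*The features.* Let $\psi_t$ list the orthonormal Hermite polynomials of degree less than $\ell$ in the standardized vector $s_t$. Let $p_t$ be the orthogonal projection of $\chi_\theta(s_t)$ onto their span. Then $|b_t|=\|p_t\|\le1$, and $p_t$ is independent of $s_{<t}$.

The Hermite weights of $\chi_\theta(s_t)$, grouped by degree, form a Poisson distribution with mean at most $\Delta R^2$. Therefore
$$\|p_t-\chi_\theta(s_t)\|^2\le(\Delta R^2)^\ell/\ell!\,.$$
Now $\Delta R^2=O(\Delta^{a/(4+2a)})$ and $\eta=\Omega(\Delta^2)$. A constant $\ell$, depending only on $a$, thus makes the product $\eta$-covered with $L=\mathrm{poly}(n)$.

Theorem 1 gives a weak learner with $\gamma=\tau^2/200$. Lemma 1, applied with $\epsilon/2$, completes the proof. □

### 4.2 The Cube Walk

Here we first reduce the dimension and then split. Let $\rho=1-c_0\epsilon^2$ for a small constant $c_0$, and let $(x,\bar x)$ be a $\rho$-correlated pair. Define
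$$F(\bar x)=\mathbb E[y\mid\bar x],\qquad\Lambda(\theta)=\mathbb E[F\chi_\theta],\qquad\Gamma_{ik}=\mathbb E[\partial_iF\,\partial_kF],$$
where $\partial_i$ differentiates the multilinear expansion. Set $M=\lceil\log(2n)/\epsilon\rceil^{C}$ for a large integer constant $C$. In particular, $M\ge10$.

**Lemma 4.** *We have $\operatorname{tr}\Gamma\le M-1$. If $\mathrm{cor}(\mathcal C,f)>\epsilon/2$, then some $\theta\in[-\pi/2,\pi/2]^n$ satisfies $|\theta|\le M$ and $|\Lambda(\theta)|\ge4/M$.*

*Proof.* First, $\operatorname{tr}\Gamma=\sum_S|S|\rho^{2|S|}\hat f(S)^2\le1/(1-\rho)$.

Peres [17] proved that every halfspace $c$ satisfies $\Pr[c(x)\ne c(\bar x)]=O(\sqrt{1-\rho})$. Servedio [18] proved that every halfspace agrees, outside an $\alpha$ fraction of the cube, with one whose weights are integers of magnitude at most $\sqrt n\,2^{\tilde O(1/\alpha^2)}$. Taking $\alpha=\epsilon/16$, we obtain such an integer halfspace with correlation at least $\epsilon/4$ with $F$.

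Let $w$ be its weight vector, and let $q=1+2\sum_i|w_i|$. The halfspace is the $\pm1$ indicator that $w\cdot x$ lies in an interval of $\mathbb Z_q$. Its Fourier expansion over $\mathbb Z_q$ is a combination of waves with absolute coefficient sum $O(1+\log q)=O(\log n+\epsilon^{-3})$. One of these waves has $|\Lambda(\theta)|\ge4/M$.

Adding $\pi$ to a coordinate of $\theta$ only negates the wave, so we may assume $\theta\in[-\pi/2,\pi/2]^n$. Finally,
$$|\Lambda(\theta)|^2\le\big\|\mathbb E[\chi_\theta(\bar x)\mid x]\big\|^2=\prod_i\big(1-(1-\rho^2)\sin^2\theta_i\big),$$
which forces $|\theta|^2=O(\epsilon^{-2}\log M)$. □

**Lemma 5.** *In polynomial time and with high probability, we can compute from the walk a matrix $U$ with $k\le M^{18}$ orthonormal rows, of two kinds:*

- *at most $M^{17}$ heavy rows, which are standard basis vectors;*
- *at most $M^5$ light rows, whose entries have magnitude at most $M^{-6}$.*

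*If $\mathrm{cor}(\mathcal C,f)>\epsilon/2$, then $|\Lambda(U^\top\omega)|\ge2/M$ for some $\omega$ with $|\omega|\le M$ whose heavy entries lie in $[-\pi/2,\pi/2]$.*

*Proof.* Let $r=\rho^2$ and take a labeled $r$-correlated pair. Expanding $f$ in parities shows, for $i\ne l$, that
$$\Gamma_{il}=\frac{r\,\mathbb E[yy'(x_i-rx_i')(x_l'-rx_l)]}{(1-r^2)^2},\qquad\Gamma_{ii}=\frac{r\,\mathbb E[yy'(x_ix_i'-r)]}{1-r^2}.$$
So we can compute $\hat\Gamma$ with $\Gamma\preceq\hat\Gamma\preceq\Gamma+I/n$. Its trace is at most $M$.

Call coordinate $i$ heavy if $\hat\Gamma_{ii}>M^{-16}$, and light otherwise. Consider the principal submatrix of $\hat\Gamma$ on the light coordinates, and let $P$ project onto its eigenvectors with eigenvalue above $M^{-4}$. Then $P$ has rank at most $M^5$, and $P_{ii}\le M^{-12}$. The rows of $U$ are the heavy coordinate vectors together with an orthonormal basis of the range of $P$.

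We move the vector $\theta$ of Lemma 4 into the row space of $U$ in two stages.

*Removing large light entries.* Let $A$ be the set of light $i$ with $|\theta_i|>M^{-2}$, so $|A|\le M^6$. Let $\theta^0$ be $\theta$ with these entries set to zero, and let $F_A$ be $F$ averaged over the coordinates in $A$. Then
$$\|F-F_A\|^2\le\sum_{i\in A}\Gamma_{ii}\le M^{-10},\qquad\mathbb E[F_A\chi_\theta]=\Lambda(\theta^0)\prod_{i\in A}\cos\theta_i .$$
Hence $|\Lambda(\theta^0)|\ge|\Lambda(\theta)|-M^{-5}$.

*Projecting.* Let $v$ be the component of the light part of $\theta^0$ orthogonal to the range of $P$. Put $\theta^t=\theta^0-tv$ for $0\le t\le1$, so that $\theta^1$ lies in the row space of $U$. The light entries of $\theta^1$ have magnitude at most $M^{-5}$. Consequently those of every $\theta^t$ have magnitude at most $M^{-2}$.

Since $F$ is affine in each variable, we have the identity
$$\partial\Lambda/\partial\theta_i=-\tan\theta_i\;\Lambda+\mathrm i\,(1+\tan^2\theta_i)\,\mathbb E[\chi_\theta\,\partial_iF].$$
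For $|z|\le1/2$ we have $|\tan z-z|\le|z|^3$ and $\tan^2z\le2z^2$. Therefore
$$\tfrac{d}{dt}\Lambda(\theta^t)=(v\cdot\theta^t)\,\Lambda(\theta^t)+E_t,$$
where
$$|E_t|\le M^{-4}|v||\theta^t|+\sqrt{v^\top\Gamma v}+2M^{-4}|v|\sqrt{\operatorname{tr}\Gamma}\le M^{-2}+M^{-1}+2M^{-5/2}.$$
The coefficient $v\cdot\theta^t=(1-t)|v|^2$ is nonnegative, so $|\Lambda(\theta^1)|\ge|\Lambda(\theta^0)|-\sup_t|E_t|$. The two stages together lose less than $2/M$. Take $\omega=U\theta^1$. □

One might now try to split $\bar x$ by revealing its coordinates in random order. The set of revealed coordinates would then be visible from both sides, which obstructs looseness. We instead reveal only the $+1$ coordinates.

**The splitting.** Let $T=M^{40}$ and $\sigma=M^{-21}$. Give coordinate $i$ the timestamp $t_i=0$ if $\bar x_i=-1$, and a uniformly random timestamp $t_i\in\{1,\dots,T\}$ otherwise. With independent standard Gaussians $g_t\in\mathbb R^k$, define
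$$(z_t)_i=2\cdot\mathbf 1[t_i=t]-1/T,\qquad s_t=Uz_t+\sigma g_t,\qquad m_j=(z_t,g_t)_{t>j}.$$
Since $\sum_tz_t=\bar x$, the vector $\omega$ of Lemma 5 satisfies
$$\Big|\mathbb E\Big[y\prod_t\chi_\omega(s_t)\Big]\Big|=|\Lambda(U^\top\omega)|\,e^{-T\sigma^2|\omega|^2/2}\ge1/M. \tag{3}$$
We set $\tau=1/M$, so that $\eta=M^{-41}/16$.

The walk supplies the twins. Let $q=\Pr[t_i>j]=(T-j)/(2T)$. Then $\mathbb E[\bar x_i\mid m_j]$ equals $1$ with probability $q$, and $-q/(1-q)$ otherwise. Its second moment is $q/(1-q)$. The two points of a $j$-twin therefore form a correlated pair with correlation $\rho^2(T-j)/(T+j)$. We take such a labeled pair from the walk and sample the timestamps from their conditional law, which is a product over coordinates.

**Lemma 6.** *There are explicit features with $L=M^{O(\log M)}$ for which the product in (3) is $\eta$-covered.*

*Proof.* For $s\in\mathbb R^k$, let
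$$\nu(s)=2\sum_{l\text{ heavy}}|s(l)|+M\sum_{l\text{ light}}|s(l)| .$$
The learner can compute $\nu$, and $|\omega\cdot s|\le\nu(s)$.

The number of heavy coordinates with timestamp $t$ is binomial with mean below $1$. Each light entry of $Uz_t$ is a sum of independent centered terms bounded by $2M^{-6}$, with total variance at most $2/T$. The noise contributes at most $M^{-2}\|g_t\|_\infty$ to $\nu(s_t)$. Bernstein's inequality and a union bound give $K=O(\log M)$ with $\Pr[\nu(s_t)>K]\le M^{-100}$.

Choose $\ell=O(\log M)$ with $K^\ell/\ell!\le M^{-50}$, and let
$$\psi_t(s)=\mathbf 1[\nu(s)\le K]\,\big(s^{\otimes d}\big)_{d<\ell},\qquad p_t(s)=\frac{\mathbf 1[\nu(s)\le K]}{1+M^{-50}}\sum_{d<\ell}\frac{(\mathrm i\,\omega\cdot s)^d}{d!}.$$
Then $|p_t|\le1$ everywhere, and $\|p_t-\chi_\omega(s_t)\|\le3M^{-50}\le\eta$. The dimension and length of $\psi_t$, and the length of the coefficient vector, are all $M^{O(\log M)}$. □

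It remains to prove looseness. We show that only low-degree functions of the early timestamps can be predicted from the remainder. We then show that, because of the added noise, the low-degree part of any feature lies near a small fixed space.

**Lemma 7.** *The splitting is $(N,\eta^2/2)$-loose with $N=M^{O(\log M)}$.*

*Proof.* Fix $j$, and put $a_i=t_i\mathbf 1[t_i\le j]$ and $b_i=t_i\mathbf 1[t_i>j]$. The pairs $(a_i,b_i)$ are independent. Given a real $u(s_{\le j})$ with $\|u\|=1$, let $G(a)=\mathbb E[u\mid a]$. Then $\mathbb E[u\mid m_j]=\mathbb E[G\mid b]$.

Let $\mathcal H_i$ be the space of mean-zero functions of $a_i$. Write the Efron–Stein decomposition $G=\sum_SG_S$, with $G_S\in\bigotimes_{i\in S}\mathcal H_i$.

*High degrees.* The events $a_i\ne0$ and $b_i\ne0$ are disjoint, and their probabilities $p,q$ sum to $1/2$. Every $\varphi\in\mathcal H_i$ satisfies
$$\|\mathbb E[\varphi\mid b_i]\|^2=\varphi(0)^2\frac q{1-q},\qquad\|\varphi\|^2\ge\varphi(0)^2\frac{1-p}p .$$
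The ratio is at most $pq/(\frac12+pq)\le1/9$. By tensorization and orthogonality, for any $K$,
$$\|\mathbb E[u\mid m_j]\|^2\le\sum_{|S|\le K}\|G_S\|^2+9^{-K}. \tag{4}$$

*The gradient.* Let $\mathcal H=\bigoplus_i\mathcal H_i$. Define $\nabla G(a)\in\mathcal H$ by letting its $i$th component be the function $\alpha\mapsto G(a^{i\to\alpha})$ minus its mean. Here $a^{i\to\alpha}$ is $a$ with $a_i$ replaced by $\alpha$.

Let $U_i$ be the $i$th column of $U$, and let $g=(g_1,\dots,g_j)$. Up to a constant vector,
$$s_{\le j}=\sum_i\lambda_i(a_i)+\sigma g,$$
where $\lambda_i(0)=0$ and, for $\alpha\ge1$, the vector $\lambda_i(\alpha)\in(\mathbb R^k)^j$ has $2U_i$ in block $\alpha$ and zeros elsewhere.

Set $\zeta=M^{-200}$ and $J=\{i:|U_i|>\zeta\}$, so $|J|\le k/\zeta^2$. Let $\mathcal E\subseteq\mathcal H$ be spanned by the spaces $\mathcal H_i$ for $i\in J$, together with the vectors
$$\big(w\cdot(\lambda_i-\mathbb E\lambda_i)\big)_{i\notin J},\qquad w\in(\mathbb R^k)^j .$$
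This space does not depend on $u$, and $\dim\mathcal E\le T|J|+Tk=M^{O(1)}$. Let $\Pi$ be the orthogonal projection onto it.

For $i\notin J$, replacing $a_i$ by $\alpha$ shifts the mean of $s_{\le j}$ by $\sigma\xi$, where $|\xi|^2\le8|U_i|^2/\sigma^2\le1$. By Gaussian change of measure,
$$G(a^{i\to\alpha})=\mathbb E\big[u\,e^{\xi\cdot g-|\xi|^2/2}\mid a\big].$$
Moreover,
$$\big\|e^{\xi\cdot g-|\xi|^2/2}-1-\xi\cdot g\big\|^2=e^{|\xi|^2}-1-|\xi|^2\le|\xi|^4 .$$
Put $w=\mathbb E[ug\mid a]/\sigma$, which is the same for all $i$. By Cauchy–Schwarz,
$$\big|G(a^{i\to\alpha})-G(a)-w\cdot(\lambda_i(\alpha)-\lambda_i(a_i))\big|^2\le64\sigma^{-4}|U_i|^4\,\mathbb E[u^2\mid a].$$
After centering in $\alpha$, the linear terms form a vector of $\mathcal E$. Summing over $i\notin J$ gives
$$\mathbb E\,|(I-\Pi)\nabla G|^2\le64\,k\zeta^2/\sigma^4. \tag{5}$$

*Low degrees.* Encode the degree-$d$ part of $G$ as a symmetric tensor $G_d\in\mathcal H^{\otimes d}$, by placing $G_S/\sqrt{d!}$ in the block of every ordering of every $d$-set $S$. Then $|G_d|^2=\sum_{|S|=d}\|G_S\|^2$. Orthogonality of the decomposition, followed by symmetry of $G_d$, gives
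$$\mathbb E\,|(I-\Pi)\nabla G|^2=\sum_{d\ge1}d\,\big|\big((I-\Pi)\otimes I^{\otimes(d-1)}\big)G_d\big|^2\ge\sum_{d\ge1}\big|(I-\Pi^{\otimes d})G_d\big|^2. \tag{6}$$

The bounded linear map $u\mapsto(\Pi^{\otimes d}G_d)_{0\le d\le K}$ has rank $M^{O(K)}$. Take the orthogonal complement of its kernel as the space in Definition 1. For a unit $u$ in the kernel, (4), (5) and (6) give
$$\|\mathbb E[u\mid m_j]\|^2\le64M^{-298}+9^{-K}.$$
This is at most $\eta^4/4$ for some $K=O(\log M)$. □

*Proof of Theorem 3.* Compute $U$ by Lemma 5 and run SWEEP. By (3), Lemmas 6 and 7, and Theorem 1, this is a weak learner with $\gamma=1/(200M^2)$. Apply Lemma 1 with $\epsilon/2$. The total time is $\mathrm{poly}(n,\log(1/\delta))\,M^{O(\log M)}$. Finally,
$$(\log M)^2=O\big((\log\log 4n)^2+\log^2(1/\epsilon)\big),$$
and $2^{O((\log\log4n)^2)}=O(n)$. □

### 4.3 Functions of Several Halfspaces

The concept class was used only to find a correlated wave. Let $c$ be a Boolean function of $\ell$ halfspaces, with $\ell$ fixed. Expand the outer function as a multilinear polynomial and substitute the approximations used above. Their values lie in $[-1,1]$, so the approximation errors add, as do the noise sensitivities.

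A product of waves is a wave. A bound $A\ge1$ on the coefficient sums therefore becomes $(2A)^\ell$, and a bound $R$ on the frequencies becomes $\ell R$. Theorems 2 and 3 hold for this class, with constants depending on $\ell$.

## 5 Conclusion

Boosting by relabeling lets a weak learner exploit the order of its examples. For halfspaces, the order of a random walk removes $\epsilon$ from the exponent of $n$, with no queries and no assumption on the noise.

Our classifiers are improper. Our exponents are large and unoptimized, and we have run no experiments. On the cube we fall short of a fully polynomial bound, mainly because Lemma 7 accounts for functions of degree up to $O(\log M)$. Whether $\mathrm{poly}(n,1/\epsilon)$ time is possible from the cube walk remains open.
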